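# The price of a sharp budget in repeated optimal stopping

Claude

*Autonomous unpublished manuscript*

We consider $N$ independent copies of a stopping problem that are solved one after another, with total cost at most $NT$. We compare the optimal total payoff with $NV(T)$, where $V(T)$ is the value of a single copy under the expectation constraint $E[H_\tau]\le T$. For a bounded payoff, one continuous cost process and randomized stopping times, the difference is $\big(\tfrac12|V''(T)|\operatorname{Var}(H^*)+o(1)\big)\log N$ for almost every binding budget $T$, where $H^*$ is the optimal cost. No Markov property or smoothness is assumed. For several costs of comparable growth the difference is $O(\log N)$ for almost every binding budget. The analogous formula holds for almost every such budget at which the Lagrangian problem has no ties, and it can fail otherwise. For online linear programming with any known bounded distribution and non-negative consumption, we obtain the exact logarithmic regret constant for almost every capacity vector.

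## Introduction

Let $Y$ be a payoff process and $H$ a continuous, non-decreasing cost process, for instance $Y_t=f(X_t)$ and $H_t=\int_0^t h(X_s)ds$ for a diffusion $X$. Ankirchner, Klein and Kruse [1] study the problem

$$V(T)=\sup\{E[Y_\tau] : E[H_\tau]\le T\}. \tag{0.1}$$

They motivate the expectation constraint by stopping rules that are used many times. In this article we determine how accurately (0.1) describes that situation.

Suppose that $N$ independent copies of $(Y,H)$ are stopped one after another, and that the total cost may not exceed $NT$ in any scenario. Let $V_N(T)$ be the optimal expected total payoff. The price of the sharp budget is

$$R_N(T)=NV(T)-V_N(T)\ge 0. \tag{0.2}$$

Assume for the moment that $Y$ is bounded and that randomization is allowed. We show that

$$\lim_{N\to\infty}\frac{R_N(T)}{\log N}=\frac12\,|V''(T)|\,\operatorname{Var}(H^*) \tag{0.3}$$

at every $T>0$ with $V(T)<\sup V$ at which the concave function $V$ is twice differentiable, and hence at almost every such $T$. Here $H^*$ is the optimal cost in (0.1), and the right-hand side is read as $0$ if $V''(T)=0$. Both factors appear in the approach of [1]. The first is the denominator in the dynamic programming equation. The second is the expected quadratic variation of the martingale $E[H^*\,|\,\mathcal F_t]$ that is used there as an additional state.

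Two things make (0.3) difficult. First, $V$ need not be smooth near $T$, so there is no smooth candidate for a verification argument. Second, the lower bound has to cover all adaptive strategies, including those that give up payoff in order to reduce the variance of the cost. Our idea is to replace the Lagrange multiplier by a *martingale of multipliers*, built from the costs that the given strategy incurs.

With several constraints the Hessian of $V$ may be singular. A strategy can then move the budget a long way in an almost flat direction, out of reach of the Taylor expansion at $T$. We handle this with a covering lemma for the sections of an arbitrary concave function. For costs of comparable growth we obtain the analogue of (0.3) at almost every binding budget at which the Lagrangian problem has no ties (Theorem 1.1). In the presence of ties we prove in general only the bound $O(\log N)$, and the formula can indeed fail on an open set of budgets (Section 7.3). For accept-or-reject decisions, known as online linear programming, ties do no harm. There we find the exact regret constant for every bounded distribution and almost every capacity vector (Theorem 6.1).

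Problem (0.1) goes back to Kennedy [15]. Dynamic programming for it is developed in [1] and by Bayraktar and Yao [4], and Christensen, Klein and Schultz [9] study time consistent solutions. Harada, Kawase and Sumita [12] consider repeated stopping as a learning problem.

The closest results concern dynamic resource allocation. Lueker [18] proves that the regret in the online knapsack problem has order $\log N$ for sufficiently regular distributions. Logarithmic or nearly logarithmic bounds under smoothness or non-degeneracy conditions are due to Jasin [13], Li and Ye [17], Bray [6], and Balseiro, Besbes and Pizarro [3]. Jiang, Ma and Zhang [14] remove non-degeneracy for a class of distributions, with the bound $O(\log^2N)$. In the multisecretary problem the regret is bounded for finitely supported distributions (Arlotto and Gurvich [2]), but it can be polynomial for irregular ones (Besbes, Kanoria and Kumar [5]). Gnedin and Seksenbayev [11] find an exact logarithmic coefficient for the online selection of an increasing subsequence. Several of these results are uniform in the budget or allow an unknown distribution, which ours do not. To our knowledge, neither a general formula for the constant nor a logarithmic bound without regularity assumptions was known. The strategy behind our upper bound is the usual re-solving rule, see [3, 13].

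Section 1 contains the assumptions and the main theorem. In Section 2 we bound the cost of almost optimal stopping times. Sections 3 and 4 give the upper and the lower bound, and Section 5 treats singular Hessians. Section 6 is devoted to online linear programming and Section 7 to examples.

## 1 Repeated stopping with a sharp budget

Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ be a filtered probability space and $Y$ a real, progressively measurable process. Let $H=(H^1,\dots,H^m)$ be adapted, continuous and componentwise non-decreasing, with $H_0=0$. Inequalities between vectors are componentwise. We write $|y|$ for the Euclidean norm and $\|y\|=\sum_i|y_i|$. Let $\mathcal T$ be the set of finite stopping times with $E\|H_\tau\|<\infty$. For $T\in\mathbb R^m_+$ put

$$\mathcal S(T)=\{\tau\in\mathcal T: E[H_\tau]\le T\},\qquad V(T)=\sup_{\tau\in\mathcal S(T)}E[Y_\tau].$$

**Standing Assumption.**

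**(A1)** There is $K\ge1$ such that $H^i_t-H^i_s\le K(1+H^j_t-H^j_s)$ for all $i,j$ and $s\le t$.

**(A2)** $Y_0$ is integrable, and for every $\varepsilon>0$ there is $K_\varepsilon$ such that for all $\sigma\le\tau$ in $\mathcal T$
$$E|Y_\tau-Y_\sigma|\le K_\varepsilon P[\sigma<\tau]+\varepsilon E\|H_\tau-H_\sigma\|.$$

**(A3)** $V$ is concave.

Condition (A1) holds if $m=1$, if $H$ is bounded, or if all cost rates are bounded and bounded away from zero. Condition (A2) holds for every bounded payoff, and also for Lipschitz functions of a Brownian motion with $H_t=t$ (Section 7.1). Condition (A3) holds if randomization is allowed, that is, if $\Omega$ has an independent, $\mathcal F_0$-measurable factor $[0,1]$ on which $Y$ and $H$ do not depend. By (A2),

$$E[Y_0]\le V(b)\le E[Y_0]+K_\varepsilon+\varepsilon\|b\|. \tag{1.1}$$

The repeated problem is defined on $(\Omega^N,P^{\otimes N})$. We number the runs backwards, so that run $N$ comes first and run $1$ last. A *strategy* is a family of measurable maps $\tau_k(\omega_N,\dots,\omega_k)$, each of which belongs to $\mathcal T$ as a function of $\omega_k$. We write $Y^{(k)}=Y_{\tau_k}(\omega_k)$ and $H^{(k)}=H_{\tau_k}(\omega_k)$, and $E_k$ for the conditional expectation given $\omega_N,\dots,\omega_{k+1}$. Set

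$$V_N(T)=\sup\Big\{E\Big[\sum_{k=1}^NY^{(k)}\Big] : \sum_{k=1}^N H^{(k)}\le NT\ \text{ a.s.}\Big\}$$

and define $R_N(T)$ by (0.2). Jensen's inequality gives $R_N(T)\ge0$.

Let $\mathcal O=\{T\in(0,\infty)^m: V(T)<\sup V\}$ be the set of *binding* budgets. Let $\mathcal D$ be the set of $T\in(0,\infty)^m$ at which $V$ has an expansion

$$V(T+y)=V(T)+\lambda\cdot y-\tfrac12|Qy|^2+o(|y|^2),\qquad \lambda=\nabla V(T),\quad Q=(-D^2V(T))^{1/2}. \tag{1.2}$$

By Alexandrov's theorem $\mathcal D$ has full measure. Throughout, $\lambda$ and $Q$ refer to the budget $T$ under consideration. For $T\in\mathcal O\cap\mathcal D$ we have $\lambda\in\mathbb R^m_+\setminus\{0\}$.

For $p\in\mathbb R^m_+$ define the Lagrangian value and the gap of a stopping time by

$$w(p)=\sup_{\tau\in\mathcal T}E[Y_\tau-p\cdot H_\tau],\qquad \Delta_p(\tau)=w(p)-E[Y_\tau-p\cdot H_\tau].$$

A sequence $(\tau_n)$ is *maximizing* if $\Delta_\lambda(\tau_n)\to0$. We say that there are *no ties at $T$* if $H_{\tau_n}$ converges in $L^1$ for every maximizing sequence. The limit $H^*$ then does not depend on the sequence. If $V(T)$ is attained by some $\tau^*$, then $H^*=H_{\tau^*}$.

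**Theorem 1.1.** *Assume* (A1)–(A3).

1. *For every $T\in\mathcal O\cap\mathcal D$ we have $R_N(T)=O(\log N)$. If $D^2V(T)=0$, then $R_N(T)=o(\log N)$.*
2. *If $T\in\mathcal O\cap\mathcal D$ and $D^2V(T)$ is negative definite, then there are no ties at $T$ and*
$$\lim_{N\to\infty}\frac{R_N(T)}{\log N}=-\frac12\operatorname{tr}\big(D^2V(T)\operatorname{Cov}(H^*)\big). \tag{1.3}$$
3. *Formula* (1.3) *holds for almost every $T\in\mathcal O\cap\mathcal D$ at which there are no ties, whatever the rank of $D^2V(T)$.*

For $m=1$ the first two parts cover all of $\mathcal O\cap\mathcal D$ and give (0.3). The proof is completed in Section 5.3.

## 2 Almost optimal stopping times have light tails

For $p\in\mathbb R^m_+$ the definitions and the monotonicity of $V$ give $w(p)=\sup_{b\in(0,\infty)^m}(V(b)-p\cdot b)$, cf. [1, Proposition 6.1]. Hence

$$g(p,b)=w(p)+p\cdot b-V(b)$$

is non-negative and convex in $b$, and it vanishes exactly when $p$ is a supergradient of $V$ at $b$. We use the following two relations:

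$$g(p,E[H_\tau])\le\Delta_p(\tau), \tag{2.1}$$

$$\Delta_p(\tau)+p\cdot(b-E[H_\tau])=V(b)-E[Y_\tau]\qquad\text{if } g(p,b)=0. \tag{2.2}$$

Moreover, $V(T+y)\le V(T)+p\cdot y+g(p,T)$. Therefore, for $T\in\mathcal D$,

$$g(p_n,T)\to0\quad\text{implies}\quad p_n\to\lambda. \tag{2.3}$$

Let $\rho_l=\inf\{t\ge0:\|H_t\|\ge l\}$.

**Lemma 2.1.** *For $\alpha>0$ there is a constant $C$ with the following properties. Let $p\in\mathbb R^m_+$ with $\|p\|\ge\alpha$, and let $\tau\in\mathcal T$. Then $w(p)<\infty$ and*

$$E\big[(\|H_\tau\|-l)^+\big]\le C\big(e^{-l/C}+\Delta_p(\tau)\big),\qquad l\ge0. \tag{2.4}$$

*If $l\ge2$ and $\Delta_p(\tau)\le l^{-4}$, then $\sigma=\tau\wedge\rho_l$ satisfies*

$$E\|H_\sigma\|^4\le C,\qquad E\|H_\tau-H_\sigma\|+E|Y_\tau-Y_\sigma|\le Cl^{-4}. \tag{2.5}$$

*Proof.* Put $\varepsilon=\alpha/(2mK)$. By (A1),

$$p\cdot(H_t-H_s)\ge\alpha\min_j(H^j_t-H^j_s)\ge2\varepsilon\|H_t-H_s\|-\alpha .$$

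Denote the left-hand side of (2.4) by $F(l)$. For $\sigma=\tau\wedge\rho_l$ we have $E\|H_\tau-H_\sigma\|=F(l)$ and $\{\sigma<\tau\}\subseteq\{\|H_\tau\|\ge l\}$. Thus (A2) gives

$$E[Y_\sigma-p\cdot H_\sigma]-E[Y_\tau-p\cdot H_\tau]\ge\varepsilon F(l)-(\alpha+K_\varepsilon)P[\|H_\tau\|\ge l].$$

For $l=0$ this shows $w(p)<\infty$. The left-hand side is at most $\Delta_p(\tau)$. With $\kappa=(\alpha+K_\varepsilon)/\varepsilon$, the function $G=F-\Delta_p(\tau)/\varepsilon$ therefore satisfies $G(0)\le\kappa$ and $G\le-\kappa G'$ almost everywhere. Hence $G(l)\le\kappa e^{-l/\kappa}$, which proves (2.4).

The first bound in (2.5) follows from $E\|H_\sigma\|^4\le12\int_0^ls^2F(s)ds$. The second follows from (A2) and $P[\sigma<\tau]\le F(l-1)$. □

Fix $T\in\mathcal O\cap\mathcal D$. Let $\mathcal P$ be the set of weak limits of the laws of $H_{\tau_n}$ along maximizing sequences. By (2.4), $\mathcal P$ is nonempty and its elements have uniformly exponential tails. So the numbers

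$$\underline c(T)=\inf_{\nu\in\mathcal P}\tfrac12\operatorname{tr}(Q^2\operatorname{Cov}\nu),\qquad \overline c(T)=\sup_{\nu\in\mathcal P}\tfrac12\operatorname{tr}(Q^2\operatorname{Cov}\nu)$$

are finite. If there are no ties at $T$, both equal the right-hand side of (1.3).

**Lemma 2.2.** *Let $\varepsilon>0$. If $p\in\mathbb R^m_+$ is close enough to $\lambda$ and $l$ is large enough, then for every $\tau$ with $\Delta_p(\tau)\le l^{-4}$ the stopping time $\sigma=\tau\wedge\rho_l$ satisfies*

$$\underline c(T)-\varepsilon\le\tfrac12E|Q(H_\sigma-E[H_\sigma])|^2\le\overline c(T)+\varepsilon.$$

*Proof.* Take $p_n\to\lambda$, $l_n\to\infty$ and corresponding $\tau_n,\sigma_n$. We have $w(\lambda)-w(p_n)\le(p_n-\lambda)\cdot T$, so (2.5) shows that $(\sigma_n)$ is maximizing. The fourth moments of $H_{\sigma_n}$ are bounded. Hence along a subsequence the laws converge to some $\nu\in\mathcal P$, together with their covariances. □

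**Lemma 2.3.** *If $T$ is the only zero of $g(\lambda,\cdot)$, then there are no ties at $T$. The converse holds if $\lambda\in(0,\infty)^m$.*

*Proof.* Suppose that $T$ is the only zero. By (2.1) and convexity, $E[H_\tau]\to T$ as $\Delta_\lambda(\tau)\to0$. For $\sigma,\tau\in\mathcal T$ we have

$$\Delta_\lambda(\sigma\wedge\tau)+\Delta_\lambda(\sigma\vee\tau)=\Delta_\lambda(\sigma)+\Delta_\lambda(\tau),\qquad E\|H_\sigma-H_\tau\|=\|E[H_{\sigma\vee\tau}]-E[H_{\sigma\wedge\tau}]\|.$$

So the costs along a maximizing sequence are Cauchy in $L^1$.

Conversely, let $g(\lambda,b)=0$ and choose $\tau_n\in\mathcal S(b)$ with $E[Y_{\tau_n}]\to V(b)$. By (2.2) the sequence is maximizing, and $E[H_{\tau_n}]\to b$ because all $\lambda_i$ are positive. Hence $b=E[H^*]$. □

## 3 The upper bound: a martingale of budgets

The strategy in the next proof solves (0.1) anew before each run, with the remaining budget divided by the number of remaining runs.

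**Proposition 3.1.** *Let $T\in\mathcal O\cap\mathcal D$ and $\varepsilon>0$. There is $C_\varepsilon$ such that for all $N$ and all $b\in\mathbb R^m_+$*

$$V_N(b)\ge N\big(V(T)+\lambda\cdot(b-T)\big)-(\overline c(T)+\varepsilon)\log N-C_\varepsilon(1+N|b-T|^2). \tag{3.1}$$

*In particular, $\limsup_N R_N(T)/\log N\le\overline c(T)$.*

*Proof.* Constants called $C$ do not depend on $\varepsilon$. We choose $r>0$ small and then $k_0$ large, both depending on $\varepsilon$. In particular, the closed ball of radius $2r$ around $T$ lies in $(0,\infty)^m$, and on this ball the remainder in (1.2) is at most $\varepsilon|y|^2$ in modulus. If $|b-T|>r/2$, then (3.1) follows from $V_N(b)\ge NE[Y_0]$. So let $|b-T|\le r/2$ and put $b_N=b$.

Call run $k$ *active* if $k>k_0$ and $|b_k-T|\le r$. In an inactive run we stop at once and set $b_{k-1}=b_k$. All later runs are then inactive too.

In an active run we choose $\tau\in\mathcal S(b_k)$ with $E[Y_\tau]\ge V(b_k)-N^{-2}$. By rounding $b_k$ down to a fine grid, we can make this choice measurably from a finite set of stopping times. We use $\tau_k=\tau\wedge\rho_{\sqrt k}$ and set

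$$b_{k-1}=b_k-\frac{H^{(k)}-E_k[H^{(k)}]}{k-1}.$$

The steps have length at most $2\sqrt k/(k-1)\le r$, so $|b_k-T|\le2r$ for all $k$. In an active run $H^{(k)}\le kb_k-(k-1)b_{k-1}$. Summing over the active runs shows that the total cost is at most $Nb$.

Let $p$ be a supergradient of $V$ at $b_k$ in an active run. It is close to $\lambda$ if $r$ is small, and $\Delta_p(\tau)\le k^{-2}$ by (2.2). So Lemmas 2.1 and 2.2 apply with $l=\sqrt k$. The sequence $b_N,b_{N-1},\dots$ is a martingale. Orthogonality of its increments and Burkholder's inequality give, for $k\ge2$,

$$\tfrac12E|Q(b_k-b)|^2\le\frac{\overline c(T)+\varepsilon}{k-1},\qquad E|b_k-b|^4\le\frac{C}{k^2}.$$

In particular, a run $k>k_0$ is inactive with probability at most $C_\varepsilon k^{-2}$. Using (2.5), and then (1.2) and $E[b_k]=b$, we obtain for $k>k_0$

$$E[Y^{(k)}]\ge E[V(b_k)]-\frac{C_\varepsilon}{k^2}\ge V(T)+\lambda\cdot(b-T)-C|b-T|^2-\frac{\overline c(T)+C\varepsilon}{k-1}-\frac{C_\varepsilon}{k^2}.$$

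Summing over $k$ and renaming $\varepsilon$ yields (3.1). □

## 4 The lower bound: a martingale of multipliers

We begin with a duality inequality in which the multiplier may react to the costs.

**Lemma 4.1.** *Consider a strategy with total cost at most $NT$. Let $p_N,p_{N-1},\dots,p_0$ take values in a compact subset of $(0,\infty)^m$. Assume that $p_k$ is a measurable function of $\omega_N,\dots,\omega_{k+1}$ and that $E_k[p_{k-1}]=p_k$. With $\Delta_k=w(p_k)-E_k[Y^{(k)}-p_k\cdot H^{(k)}]\ge0$ we have*

$$NV(T)-\sum_{k=1}^NE[Y^{(k)}]\ge\sum_{k=1}^NE\big[\Delta_k+(p_{k-1}-p_k)\cdot H^{(k)}-g(p_k,T)\big]. \tag{4.1}$$

*Proof.* The left-hand side minus the right-hand side equals $\sum_kE[p_k\cdot T-p_{k-1}\cdot H^{(k)}]$. By the martingale property this is $E[p_0\cdot(NT-\sum_kH^{(k)})]\ge0$. □

To use (4.1) we need to move the multiplier without increasing $w$ too much. We call $T\in\mathcal D$ *regular* if $\lambda\in(0,\infty)^m$ and the following holds.

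**(R)** For every $\varepsilon>0$ there is $\delta_0>0$ with this property. If $0<\delta\le\delta_0$ and $p\in\mathbb R^m_+$ satisfies $g(p,T)\le\delta^2/\varepsilon$, then there are a matrix $B$ with $|B-Q|<\varepsilon$ and a vector $\ell$ such that

$$w(p+\delta By)<w(p)+\ell\cdot y+\delta^2\big(\tfrac12|y|^2+\varepsilon\big)\qquad\text{for } |y|\le1/\varepsilon. \tag{4.2}$$

By (2.3), all multipliers in (4.2) are close to $\lambda$ when $\delta_0$ is small.

**Lemma 4.2.** *If $T\in\mathcal D$ and $D^2V(T)$ is negative definite, then $T$ is regular.*

*Proof.* If $\lambda_i=0$, then the concave, non-decreasing function $V$ is constant on $T+\mathbb R_+e_i$, which is impossible. Taking convex conjugates in (1.2) gives $g(\lambda+q,T)=\frac12|Q^{-1}q|^2+o(|q|^2)$. Together with (2.3), this shows that $g(p,T)\le\delta^2/\varepsilon$ implies $|p-\lambda|=O(\delta)$. Since $w-g(\cdot,T)$ is affine, (4.2) holds with $B=Q$ for small $\delta$. □

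**Proposition 4.3.** *If $T$ is regular, then $\liminf_NR_N(T)/\log N\ge\underline c(T)$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$ and a strategy with total cost at most $NT$. The integer $j_0$ below is large depending on $\varepsilon$, but not on $N$ or the strategy. Constants $C$ depend on none of these.

*1. Construction of the multipliers.* Put $p_N=\lambda$. Divide the runs $k>2^{j_0}$ into the blocks $I_j=\{k\le N:2^{j-1}<k\le2^j\}$, $j>j_0$, and let $\delta_j=2^{-j/2}$. Let $p$ be the multiplier at the start of block $j$. We call the block *open* if $g(p,T)\le\delta_j^2/\varepsilon$. In all other blocks, and in the last $2^{j_0}$ runs, the multiplier is left unchanged and we put $y_k=\xi_k=0$.

In an open block choose $B$ and $\ell$ as in (R), with $\delta=\delta_j$. The inequalities are strict and $w$ is continuous near $\lambda$. So we may take the first suitable pair in a list of all rational pairs, which makes the choice measurable. During the block, and at its end, set

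$$p_k=p+\delta_jBy_k,\qquad y_{k-1}=y_k+\frac{\xi_k}{k\delta_j},\qquad \xi_k=\mathbb 1_{\Gamma_k}\,Q\big(\bar H^{(k)}-E_k[\bar H^{(k)}]\big).$$

Here $y$ starts from $0$ in each block, $\bar H^{(k)}$ is the cost of $\tau_k\wedge\rho_l$ with $l=k^{1/8}$, and

$$\Gamma_k=\{\text{the block is open},\ |y_k|\le\varepsilon^{-1}-1,\ \Delta_k\le k^{-1/2}\}.$$

The event $\Gamma_k$ is determined before run $k$, so $(p_k)$ is a martingale. The steps of $y$ are bounded by $Ck^{-3/8}\le1$. Hence $|y_k|\le1/\varepsilon$ throughout, and all $p_k$ lie in a prescribed small ball around $\lambda$ if $j_0$ is large. On $\Gamma_k$, Lemmas 2.1 and 2.2 apply with $l=k^{1/8}$. Thus $v_k=E|\xi_k|^2$ satisfies

$$2(\underline c(T)-\varepsilon)P[\Gamma_k]\le v_k\le C,\qquad k>2^{j_0}. \tag{4.3}$$

*2. The last term in* (4.1). Within block $j$ we have $\delta_j^2E|y_k|^2=\sum_{i\in I_j,\,i>k}v_i/i^2$. The term $\ell\cdot y_k$ has conditional mean zero given the start of the block. Also $E[g(p_k,T)]=E[w(p_k)]-w(\lambda)$. Applying (4.2) once in each block, we get

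$$E[g(p_k,T)]\le\frac12\sum_{i>k}\frac{v_i}{i^2}+\frac{2\varepsilon}{k}\le\frac Ck. \tag{4.4}$$

Consequently

$$\sum_{k=1}^NE[g(p_k,T)]\le\sum_{k=1}^N\Big(\frac{v_k}{2k}+\frac{2\varepsilon}k\Big). \tag{4.5}$$

By (4.4) and Markov's inequality, each block is open with probability at least $1-C\varepsilon$. Since also $E|y_k|^2\le C$, it follows that

$$P[\Gamma_k]+P[\Delta_k>k^{-1/2}]\ge1-C\varepsilon,\qquad k>2^{j_0}. \tag{4.6}$$

*3. The middle term in* (4.1). On $\Gamma_k$ write $\zeta=\bar H^{(k)}-E_k[\bar H^{(k)}]$, so that $\xi_k=Q\zeta$. By (2.5) and $|\xi_k|\le Ck^{1/8}$,

$$\begin{aligned}E_k[B\xi_k\cdot H^{(k)}]&=E_k|\xi_k|^2+E_k[(B-Q)\xi_k\cdot\zeta]+E_k[B\xi_k\cdot(H^{(k)}-\bar H^{(k)})]\\&\ge E_k|\xi_k|^2-C\varepsilon-Ck^{-3/8}.\end{aligned}$$

Since $p_{k-1}-p_k=B\xi_k/k$ and $j_0$ is large, this gives

$$E[(p_{k-1}-p_k)\cdot H^{(k)}]\ge\frac{v_k-C\varepsilon}{k}. \tag{4.7}$$

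*4. Conclusion.* By (4.5) and (4.7), the right-hand side of (4.1) is at least

$$\sum_{k=1}^N\Big(E[\Delta_k]+\frac{v_k}{2k}-\frac{C\varepsilon}k\Big).$$

For $k>2^{j_0}$ we may assume $k^{-1/2}\ge\underline c(T)/k$. Then (4.3) and (4.6) show that the $k$-th summand is at least $(\underline c(T)-C\varepsilon)/k$. Hence $R_N(T)\ge(\underline c(T)-C\varepsilon)\log N-C_\varepsilon$, and $\varepsilon$ was arbitrary. □

## 5 Budgets with a singular Hessian

For $p\in(0,\infty)^m$ and $s>0$ we call

$$S(p,s)=\{b\in(0,\infty)^m:g(p,b)<s\}$$

a *section* of height $s$. It is open, convex and nonempty, and it is bounded by (1.1). Condition (R) concerns the sections of small height that contain $T$. If $Q$ is singular, they can be arbitrarily eccentric, so Lebesgue's density theorem does not apply to them.

### 5.1 A covering lemma for sections

Covering theorems for sections are classical when the Monge–Ampère measure is doubling [7]. The next lemma needs no such condition. The sets $M(x,s)$ in its proof are a form of Macbeath regions, and their engulfing property goes back to Ewald, Larman and Rogers [10].

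**Lemma 5.1.** *Let $\eta\in(0,1)$ and let $\mathcal N\subseteq\mathbb R^m$ be measurable. The union of all sections $S$ with $\operatorname{vol}(S\cap\mathcal N)\ge\eta\operatorname{vol}(S)$ has volume at most $C(m,\eta)\operatorname{vol}(\mathcal N)$.*

*Proof.* All constants depend only on $m$ and $\eta$. For $x\in(0,\infty)^m$ let

$$M(x,s)=\{z:x\pm z\in(0,\infty)^m,\ 2V(x)-V(x+z)-V(x-z)\le s\}.$$

This set is convex and symmetric, it increases with $s$, and $M(x,2s)\subseteq2M(x,s)$. We claim that

$$y\in x+\tfrac12M(x,s)\quad\text{implies}\quad M(x,s)\subseteq4M(y,s). \tag{5.1}$$

Indeed, if $q$ is a supergradient at $x$, then $0\le g(q,\cdot)\le s$ on $x+M(x,s)$. For $z\in M(x,s)$ the points $y\pm z/2$ lie in this set. Hence $z/2\in M(y,2s)$, which proves (5.1).

Put $M'(x,s)=x+\frac18M(x,s)$. If $y\in M'(x,s)$, then $x\in y+\frac12M(y,s)$ by (5.1), and so $M(y,s)\subseteq4M(x,s)$. Therefore

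$$s'\le s\ \text{ and }\ M'(x,s)\cap M'(x',s')\ne\emptyset\quad\text{imply}\quad M(x',s')\subseteq16M(x,s). \tag{5.2}$$

Now let $S=S(p,s)$ be a section as in the statement. By John's theorem there are a point $x_0$ and a centered open ellipsoid $\mathcal E$ with $x_0+\mathcal E\subseteq S\subseteq x_0+m\mathcal E$. Choose $\theta\in(0,1/2)$ with $(1-2\theta)^m=1-\eta/2$, and let $S_0=x_0+(1-2\theta)(S-x_0)$. Then $\operatorname{vol}(S_0\cap\mathcal N)\ge\frac\eta2\operatorname{vol}(S)$. For $x\in S_0$ we have $x+2\theta\mathcal E\subseteq S$, and hence $\theta\mathcal E\subseteq M(x,s)$. A bounded number of the sets $x+\frac\theta8\mathcal E$, $x\in S_0$, cover $S_0$. So for one of these points $x$,

$$\operatorname{vol}(S)\le C\operatorname{vol}(\mathcal N\cap M'(x,s)).$$

Next, $x+M(x,s)\subseteq S(p,3s)$. Contracting $S(p,3s)$ by the factor $1/6$ towards a point of $S(p,s/2)$ maps it into $S$. Thus $\operatorname{vol}(M(x,s))\le6^m\operatorname{vol}(S)$. We have found a pair $(x,s)$ with

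$$S\subseteq x+\tfrac{2m}\theta M(x,s),\qquad \operatorname{vol}(M(x,s))\le C\operatorname{vol}(\mathcal N\cap M'(x,s)). \tag{5.3}$$

Sections are open, so it suffices to treat a finite family. Go through it in order of decreasing height, and keep a section if its set $M'$ is disjoint from those kept before. By (5.2) and (5.3), the whole family is covered by the sets $x+CM(x,s)$ belonging to the kept sections. Summing the volume bounds in (5.3) completes the proof. □

### 5.2 A criterion for regularity

**Proposition 5.2.** *Let $\mathcal D_0\subseteq\mathcal D$ be a Borel set of full measure in $(0,\infty)^m$, and let $\mathcal A\subseteq\mathcal D_0$ be a Borel set. Assume that every $T\in\mathcal A$ satisfies $\nabla V(T)\in(0,\infty)^m$ and*

$$D^2V(b)=D^2V(T)\quad\text{for all } b\in\mathcal D_0\text{ with }\nabla V(b)=\nabla V(T). \tag{5.4}$$

*Then almost every $T\in\mathcal A$ is regular.*

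*Proof.* *1. A density property.* We show that almost every $T\in\mathcal A$ satisfies the following.

**(D)** For every $\eta>0$ there are $r,s_0>0$ such that each section $S\ni T$ of height at most $s_0$ has a subset of volume at least $(1-\eta)\operatorname{vol}(S)$ whose points $b$ satisfy

$$\big|2V(b)-V(b+y)-V(b-y)-|Qy|^2\big|\le\eta|y|^2\qquad\text{for }|y|\le r.$$

By Lusin's theorem it suffices to consider $T$ in a compact set $G\subseteq\mathcal A$ on which $\nabla V$ and $D^2V$ are continuous. Let $\hat G=\{b\in\mathcal D_0:\nabla V(b)\in\nabla V(G)\}$. By (5.4) and the compactness of $G$, we have $D^2V=\Psi(\nabla V)$ on $\hat G$ for a continuous function $\Psi$ on $\nabla V(G)$.

By (1.1), the preimage under $\nabla V$ of a compact subset of $(0,\infty)^m$ is bounded. Using Egorov's theorem, we can therefore choose for each $j\ge2$ an open set $O_j\supseteq\nabla V(G)$ and a compact set $G_j\subseteq\hat G$ with two properties. The second order expansion of $V$ is uniform on $G_j$, and

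$$\mathcal N_j=\{b\in\mathcal D_0:\nabla V(b)\in O_j\}\setminus G_j$$

satisfies $C(m,1/j)\operatorname{vol}(\mathcal N_j)\le2^{-j}$. By Lemma 5.1 and the Borel–Cantelli lemma, for almost every $T\in G$ and all large $j$,

$$\operatorname{vol}(S\cap\mathcal N_j)<\operatorname{vol}(S)/j\qquad\text{for every section } S\ni T.$$

Fix such $T$ and $j$, and let $T\in S=S(p,s)$. The points $b=\frac1jT+(1-\frac1j)x$ with $x\in S$ fill the fraction $(1-1/j)^m$ of $S$. Let such a point $b$ lie in $\mathcal D_0$ and put $q=\nabla V(b)$. Since $g(q,\cdot)-g(p,\cdot)$ is affine and $g(q,b)=0$,

$$\tfrac1jg(q,T)+(1-\tfrac1j)g(q,x)=\tfrac1jg(p,T)+(1-\tfrac1j)g(p,x)-g(p,b)\le s.$$

By (2.3), $q\to\lambda$ uniformly as $s\to0$. So for small $s$, a fraction at least $(1-1/j)^m-1/j$ of $S$ consists of points of $G_j$ whose Hessian $\Psi(q)$ is as close to $-Q^2$ as we like. Taking $j$ large gives (D).

*2. Rescaling.* Let $T\in\mathcal A$ satisfy (D) and fix $\varepsilon>0$. Let $\delta_n\to0$ and $g(p_n,T)\le\delta_n^2/\varepsilon$. It suffices to find $B$ and $\ell$ as in (R) for infinitely many $n$. By (2.3) we may assume $p_n\in(0,\infty)^m$.

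By John's theorem there are invertible affine maps $x\mapsto a_n+J_nx$ under which the preimage of $S(p_n,2\delta_n^2/\varepsilon)$ lies between the centered open balls of radii $1$ and $m$. Put

$$u_n(x)=\delta_n^{-2}g(p_n,a_n+J_nx),\qquad L_n=\delta_nJ_n^{-1},$$

with $u_n(x)=\infty$ if $a_n+J_nx\notin(0,\infty)^m$. The functions $u_n$ are convex and have infimum $0$. They are below $2/\varepsilon$ on the unit ball and at least $2/\varepsilon$ outside the ball of radius $m$. Hence, for constants $c,C>0$ independent of $n$,

$$u_n(x)\ge c|x|-C. \tag{5.5}$$

We use three standard facts [19, Theorems 7.6, 7.17 and 11.34]. Along a subsequence, $u_n$ epi-converges to a closed convex function $u\ge0$. The convergence is locally uniform on the interior $U$ of $\{u<\infty\}$, which contains the open unit ball. The conjugates $u_n^*$ converge to $u^*$ locally uniformly on the interior of $\{u^*<\infty\}$.

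Every closed ball in $U$ lies in $\{u_n<s\}$ for some $s\ge2/\varepsilon$ and all large $n$. By (5.5) it fills a fraction of this set that is bounded away from zero. The set $\{u_n<s\}$ corresponds to the section $S(p_n,s\delta_n^2)$, which contains $T$. So (D) and a diagonal argument give, for each $x\in U$, points $x_n\to x$ with

$$u_n(x_n+L_ny)+u_n(x_n-L_ny)-2u_n(x_n)\to|Qy|^2\qquad\text{for all }y\in\mathbb R^m.$$

In particular, $u_n(x_n\pm L_ny)$ is bounded for large $n$. By (5.5) the matrices $L_n$ are bounded, and we may assume $L_n\to L$. Then $u(x\pm Ly)<\infty$ for all $x\in U$, so $U+Ly=U$. We conclude that

$$u(x+Ly)+u(x-Ly)-2u(x)=|Qy|^2,\qquad x\in U,\ y\in\mathbb R^m. \tag{5.6}$$

*3. The limit function.* By (5.6), the continuous function $y\mapsto u(x+Ly)-\frac12|Qy|^2$ has vanishing second differences. Hence

$$u(x+Ly)=u(x)+\beta(x)\cdot y+\tfrac12|Qy|^2 \tag{5.7}$$

for some vector $\beta(x)$. The left-hand side is convex in $x$ for every $y$. Replacing $y$ by $ty$ and letting $t\to\pm\infty$ shows that $\beta$ is affine on $U$. Since $u\ge0$, the vector $\beta(x)$ lies in the range of $Q$. So $\beta(x)=Q(\Lambda x+z)$ for an affine map $x\mapsto\Lambda x+z$ with values in the range of $Q$.

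Equation (5.7) also gives $\beta(x+Ly)=\beta(x)+Q^2y$, and therefore $\Lambda L=Q$. Minimizing (5.7) over $y$ and using $u\ge0$ yields $u(x)\ge\frac12|\Lambda x+z|^2$ on $U$. This extends to $\mathbb R^m$ because $u$ is closed and convex. Thus

$$u^*(-\Lambda^\top y)\le z\cdot y+\tfrac12|y|^2,\qquad y\in\mathbb R^m. \tag{5.8}$$

By (5.5), $u^*$ is finite near $0$, and by (5.8) it is finite on the range of $\Lambda^\top$. By convexity this range lies in the interior of $\{u^*<\infty\}$.

Finally put $B_n=(\Lambda L_n)^\top$, so that $B_n\to Q$. For $|y|\le1/\varepsilon$ and large $n$, the formula $w(p)=\sup_b(V(b)-p\cdot b)$ gives

$$w(p_n+\delta_nB_ny)=w(p_n)-\delta_n\,a_n\cdot B_ny+\delta_n^2\,u_n^*(-\Lambda^\top y).$$

Now (4.2) follows for large $n$ from (5.8) and the locally uniform convergence of $u_n^*$. □

### 5.3 Proof of Theorem 1.1

We first dispose of slack constraints. For a nonempty set $J\subseteq\{1,\dots,m\}$ consider the problem in which only the costs $H^i$, $i\in J$, are constrained. We mark its data with the superscript $J$. By (A1) it has the same set $\mathcal T$ and again satisfies (A1) and (A2). It satisfies (A3) because $V^J$ is the supremum of $V$ over the remaining coordinates.

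**Lemma 5.3.** *For almost every $T\in\mathcal O\cap\mathcal D$ the following holds with $J=\{i:\lambda_i>0\}$. The function $V^J$ is twice differentiable at $T_J$ with gradient $\lambda_J$, and*

$$R_N(T)\ge R^J_N(T_J),\qquad \underline c(T)=\underline c^J(T_J).$$

*Proof.* We have $V(b)\le V^J(b_J)\le w(\lambda)+\lambda\cdot b$, with equality at $b=T$. Since $V_N(T)\le V^J_N(T_J)$, the inequality follows. Outside a null set, $V^J$ is twice differentiable at $T_J$ and $T$ is a density point of $\{b:V(b)=V^J(b_J)\}$. Then the second order expansions of the two functions agree. The two problems also have the same maximizing sequences. □

*Proof of Theorem 1.1.* Part 1 follows from Proposition 3.1. Part 2 follows from Lemmas 2.3 and 4.2 and Propositions 3.1 and 4.3.

In part 3 only the lower bound remains. If there are no ties at $T$, then there are none at $T_J$ in the reduced problem. By Lemma 5.3 and Fubini's theorem we may therefore assume $\lambda\in(0,\infty)^m$. By Lemma 2.3, $T$ then belongs to the set of those points of $\mathcal D$ that have a strictly positive gradient and are the only zero of $g(\nabla V(T),\cdot)$. This is a Borel set, and it satisfies (5.4) trivially. Propositions 5.2 and 4.3 complete the proof. □

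## 6 Online linear programming

Let $(Z,a)$ be a bounded random vector in $\mathbb R\times\mathbb R^m_+$ with known law. Independent copies arrive one at a time, and each must be accepted or rejected on arrival. An accepted item pays $Z$ and consumes the resources $a$. There are $N$ items, and the capacity is $NT$.

This is a special case of Section 1. Let $\mathcal F_0$ contain $(Z,a)$ and an independent uniform variable, and put $H_t=(t\wedge1)a$ and $Y_t=Z\mathbb 1_{\{t\ge1\}}$. Stopping in $(0,1)$ only wastes resources. Conditions (A1)–(A3) hold, and

$$V(T)=\max\{E[Zx]:x=x(Z,a)\in[0,1],\ E[ax]\le T\},\qquad w(p)=E[(Z-p\cdot a)^+].$$

The usual benchmark is the expected value $V_N^{\rm off}(T)$ of the best feasible selection in hindsight.

**Theorem 6.1.** *For every such law of $(Z,a)$ and almost every $T\in(0,\infty)^m$,*

$$\lim_{N\to\infty}\frac{V^{\rm off}_N(T)-V_N(T)}{\log N}=\lim_{N\to\infty}\frac{R_N(T)}{\log N}=-\frac12\operatorname{tr}\Big(D^2V(T)\operatorname{Cov}\big(a\mathbb 1_{\{Z>\nabla V(T)\cdot a\}}\big)\Big).$$

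*The formula also holds at every $T\in\mathcal D$ with a negative definite Hessian.*

*Proof.* Almost every $T\notin\mathcal O$ exceeds $E[a;Z>0]$ in all coordinates. There $D^2V(T)=0$, and by Hoeffding's inequality accepting all items with $Z>0$ as long as they fit gives $R_N(T)=O(1)$. Since $V_N\le V_N^{\rm off}\le NV$, the claim holds at these points. From now on let $T\in\mathcal O\cap\mathcal D$.

*1. Ties do not affect the variance term.* Let $\Gamma$ be a measurable subset of $\{Z=\lambda\cdot a\}$. The rule that accepts on $\{Z>\lambda\cdot a\}\cup\Gamma$ has gap zero. If $\mu$ is its mean consumption, then $g(\lambda,\cdot)$ vanishes on the segment from $T$ to $\mu$. So $Q(\mu-T)=0$ by (1.2). As $\Gamma$ is arbitrary, $Qa=0$ a.s. on $\{Z=\lambda\cdot a\}$. We also have $Qa=0$ on $\{\lambda\cdot a=0\}$, because $Qe_i=0$ whenever $\lambda_i=0$.

The gap $\Delta_\lambda(\tau)$ is the mean of the non-negative variable $(Z-\lambda\cdot a)^+-Y_\tau+\lambda\cdot H_\tau$. Hence, outside the two events above, $\tau_n\wedge1\to\mathbb 1_{\{Z>\lambda\cdot a\}}$ in probability along every maximizing sequence. So $\underline c(T)$ and $\overline c(T)$ both equal the constant in the theorem.

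*2. Ties do not affect the Hessian.* The reduced problems of Lemma 5.3 are again of the present form. For the lower bound we may thus assume $\lambda\in(0,\infty)^m$. If $x$ is optimal for the budget $b$, then

$$g(\lambda,b)=E\big[|Z-\lambda\cdot a|\,|x-\mathbb 1_{\{Z>\lambda\cdot a\}}|\big]+\lambda\cdot(b-E[ax]). \tag{6.1}$$

So the zero set $F_\lambda$ of $g(\lambda,\cdot)$ consists of the points

$$\pi(x)=E[a;Z>\lambda\cdot a]+E[ax;Z=\lambda\cdot a],\qquad 0\le x\le1.$$

Let $b,b'\in(0,\infty)^m$ lie in the relative interior of $F_\lambda$, and let $x_y$ be optimal for $b+y$. By (6.1), $\pi(x_y)\to b$ as $y\to0$. Hence $\pi(x_y)+b'-b\in F_\lambda$ for small $y$. We can therefore change $x_y$ on $\{Z=\lambda\cdot a\}$ so that its consumption changes by $b'-b$. Its payoff then changes by $\lambda\cdot(b'-b)$. By symmetry,

$$V(b'+y)=V(b+y)+\lambda\cdot(b'-b)\qquad\text{for small }y.$$

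The graph of $V$ over $F_\lambda$ is a face of the hypograph of $V$. Since $a$ is bounded, all these sets are faces of a single convex body obtained by truncating the hypograph. By a theorem of Larman [16] (see also [8]), the union of the relative boundaries of the proper faces of a convex body in $\mathbb R^{m+1}$ has $m$-dimensional measure zero. So (5.4) holds once a null set is removed from $\mathcal D$. Propositions 3.1, 4.3 and 5.2 now give the second equality of the theorem almost everywhere. If the Hessian is negative definite, we use Lemma 4.2 in place of Proposition 5.2.

*3. The hindsight value.* It remains to show $NV(T)-V^{\rm off}_N(T)=O(1)$. We may allow fractional selections. Indeed, a basic optimal solution has at most $m$ fractional entries, and rounding them down loses a bounded amount.

Fix a small $r>0$. For each integer $1\le s\le r\sqrt N$ and each $e\in\{\pm e_1,\dots,\pm e_m\}$ let $x$ be optimal for $b=T+se/\sqrt N$. For the $i$-th item put $x_i=x(Z_i,a_i)$ and

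$$c_i^{s,e}=a_ix_i+b-E[ax],\qquad \gamma_i^{s,e}=(Z_i-\lambda\cdot a_i)^+-Z_ix_i+\lambda\cdot c_i^{s,e}\ge0.$$

Then $E[c_i^{s,e}]=b$ and $E[\gamma_i^{s,e}]=g(\lambda,b)\le Cs^2/N$.

Let $\Omega_s$ be the event that all $2m$ averages $\frac1N\sum_ic_i^{s,e}$ are within $s/(2\sqrt{mN})$ of their means. On $\Omega_s$, the point $T$ is a convex combination of these averages. The same combination of the $2m$ selections is feasible and pays at least

$$N\lambda\cdot T+\sum_i(Z_i-\lambda\cdot a_i)^+-\sum_{e,i}\gamma_i^{s,e}.$$

The first two terms together have mean $NV(T)$. We use the smallest $s$ for which $\Omega_s$ occurs, and select nothing if there is none. Hoeffding's inequality gives $P[\Omega_{s-1}^c\,|\,Z_i,a_i]\le Ce^{-s^2/C}$ for $s\ge2$. So the expected loss is at most $\sum_sCs^2e^{-s^2/C}+CNe^{-N/C}=O(1)$. □

## 7 Examples

### 7.1 The Euclidean norm of a Brownian motion

Let $W$ be a $d$-dimensional Brownian motion starting in $0$, and let $Y_t=|W_t|$ and $H_t=t$. Condition (A2) follows from

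$$E|W_\tau-W_\sigma|\le\big(d\,P[\sigma<\tau]\,E[\tau-\sigma]\big)^{1/2}.$$

By [1, Example 5.4], $V(T)=\sqrt{dT}$, and it is optimal to stop on the sphere of radius $\sqrt{dT}$. This exit time has variance $2T^2/(d+2)$. Theorem 1.1 gives, for every $T>0$,

$$V_N(T)=\sqrt{dT}\,\Big(N-\frac{\log N}{4(d+2)}+o(\log N)\Big).$$

### 7.2 Multisecretary and knapsack problems

In Section 6 let $m=1$ and $a=1$. Suppose that $\lambda>0$ satisfies $P[Z>\lambda]=T$, and that $Z$ has a positive continuous density $\varphi$ near $\lambda$. Then $V''(T)=-1/\varphi(\lambda)$, and the regret is asymptotic to

$$\frac{T(1-T)}{2\varphi(\lambda)}\log N.$$

Now let $Z$ and $a$ be independent and uniform on $[0,1]$, and let $0<T<1/6$. Then $\lambda=(6T)^{-1/2}$, $V''(T)=-3\lambda^3$ and $E[a^2;Z>\lambda a]=1/(12\lambda^3)$. The regret, whose order was found in [18], is asymptotic to

$$\Big(\frac18-\frac{\sqrt{6T}}{24}\Big)\log N.$$

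An exceptional set of budgets cannot be avoided. If $a=1$, $Z$ is uniform on $\{1,2\}$ and $T=1/2$, then $R_N(T)\ge E[(N/2-\operatorname{Bin}(N,\frac12))^+]$, which is of order $\sqrt N$.

### 7.3 With ties the formula can fail

Let $m=2$ and allow randomization. Each run is of type I or type II with probability $1/2$, and the type is known at time $0$.

* In type I one observes a uniform variable $Z\in[0,1]$ at time $0$, and $H_t=(t\wedge1,0)$, $Y_t=Z\mathbb 1_{\{t\ge1\}}$.
* In type II a fair coin $\xi\in\{0,1\}$ is revealed at time $1$, and $H_t=(\xi((t-1)^+\wedge1),\,t\wedge1)$, $Y_t=2\cdot\mathbb 1_{\{t\ge2\}}$.

Let $T_2$ and $s=T_1-T_2/2$ both lie in $(0,1/2)$. For the multipliers $\lambda_1=1-2s$ and $\lambda_2=2-\lambda_1/2$, completing a run of type II is tied with stopping at once. The optimal rules for $V(T)$ complete a run of type I if and only if $Z>\lambda_1$, and they complete a run of type II with total probability $T_2$. So $V(T)=2T_2+s-s^2$, and every optimal $\tau$ satisfies

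$$-\tfrac12\operatorname{tr}\big(D^2V(T)\operatorname{Cov}(H_\tau)\big)=\operatorname{Var}\big(H^1_\tau-\tfrac12H^2_\tau\big)=s(1-s)+\tfrac14T_2. \tag{7.1}$$

One can do better by using up the second resource early. Fix $\theta\in(2T_2,1)$. In the first $\lfloor\theta N\rfloor$ runs, treat type I as before and complete every run of type II until $\lfloor NT_2\rfloor$ of them are done. If the first resource runs out, stop everything. Except with exponentially small probability, the quota is reached and the first resource does not run out. This phase therefore pays $2NT_2+\lfloor\theta N\rfloor(s-s^2)+O(1)$ in expectation. With $n=N-\lfloor\theta N\rfloor$, the remaining amount of the first resource has mean $ns+O(1)$ and variance $O(N)$.

In the last $n$ runs ignore type II. This is a problem with one constraint, value $s-s^2$ and constant $\overline c=s(1-s)$. Taking expectations in (3.1) over the remaining budget gives

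$$\limsup_{N\to\infty}\frac{R_N(T)}{\log N}\le s(1-s).$$

This is strictly smaller than (7.1) on an open set of budgets. So the condition on ties in part 3 of Theorem 1.1 cannot be dropped. We do not know whether $R_N(T)/\log N$ converges almost everywhere in every stopping problem with several constraints and ties.
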